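# Image determination via the lift to the bundle of directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inverse problem for the Petitot–Citti–Sarti model of vision, in the form given by Boscain, Duplaix, Gauthier and Rossi. There an image is smoothed by a Gaussian and lifted to a surface in $PT\mathbb R^2$, which records only the directions of the level sets. We ask how much of the image this surface retains.

We prove that two nonzero compactly supported images, smoothed at the same scale, have the same directions on an open set if and only if they are proportional or radial about a common point. This remains true for images decaying faster than every Gaussian, and it fails for each fixed Gaussian rate. We also classify the pairs with the same directions at different scales. As a consequence, a compactly supported $L^2$ temperature in $\mathbb R^d$, $d\ge2$, whose isotherms have the same directions at two positive times is radial.

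Finally, we show that a generic $L^2$ image on a bounded planar domain is determined up to a factor, among compactly supported images smoothed at the same scale, by any arc of any nonzero level set.

## 1. Introduction

This paper concerns the model of the primary visual cortex of Petitot [13] and Citti and Sarti [9]. In the version of Boscain, Duplaix, Gauthier and Rossi [4], a grey-level image $\mathcal I\in L^2(\mathcal D)$, with $\mathcal D\subset\mathbb R^2$ open and bounded, undergoes three operations.

1. The retina replaces $\mathcal I$ by $f=\mathcal I*G_\sigma$, where $G_\sigma$ is the isotropic Gaussian of standard deviation $\sigma$.

2. The cortex lifts $f$ to $PT\mathbb R^2=\mathbb R^2\times P^1$. The lift is carried by
$$S_f=\{(x,\theta):\ \nabla f(x)\cdot(\cos\theta,\sin\theta)=0\},$$
which is shown in [4] to be an embedded surface for generic $\mathcal I$. The grey levels are placed on $S_f$ as a weight.

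3. The weighted surface evolves under the heat equation of $\Delta_H=(\cos\theta\,\partial_1+\sin\theta\,\partial_2)^2+\partial_\theta^2$.

Our question is the following: **does the surface $S_f$, without the grey levels, determine the image?**

One expects a negative answer. Indeed $S_{\Psi\circ f}=S_f$ whenever $\Psi'>0$, and this invariance under changes of contrast is a main reason for using level sets in image analysis [6]. However, $\Psi\circ f$ need not be a smoothed image. Our results are the following.

**A)** Let two nonzero compactly supported images be smoothed at the same scale. If their surfaces meet above every point of a set of positive measure, then the images are proportional, or radial about a common point. Theorem 2 gives the complete classification, in every dimension $d\geq 2$ and for two arbitrary scales. It needs only decay faster than every Gaussian, and no fixed Gaussian rate suffices (Proposition 6).

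**B)** Among images with $N$ given pixels, a nonzero one is determined up to a factor by $N-1$ generic directions (Corollary 7). A non-radial compactly supported image is also determined up to a factor by the hypoelliptic evolution at one time above one open set, whatever nonzero integrable weight was placed on $S_f$ (Corollary 8).

**C)** If a compactly supported image has the same directions at two different scales, then it is radial (Theorem 9).

**D)** For a residual set of $\mathcal I\in L^2(\mathcal D)$, any arc of a level set $\{f=a\}$, $a\neq0$, determines $\mathcal I$ up to a factor among compactly supported images smoothed at the same scale. This also holds for every picture on a rectangle that is smooth near the border and nonzero at the corners, with arbitrary $L^2$ content inside (Theorem 11).

The closest earlier results concern zero crossings. Curtis, Shitz and Oppenheim [10] showed that these determine a band-limited signal up to a factor, under an irreducibility assumption on its entire extension. We borrow from them the passage from real level curves to complex ones. For Gaussian smoothing, the work on Marr's conjecture by Yuille and Poggio [17] and Allen and Kon [2] uses zero crossings at infinitely many scales. In A) and D) there is a single scale and no irreducibility assumption.

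Result C) belongs to the "Matzoh ball soup" problem. Alessandrini [1] and Magnanini and Marini [12] treat solutions of the heat equation whose isotherms are the same at all times. Kawakami and Sakaguchi [11] and Cavallina and Pinamonti [7] obtain symmetry from related conditions imposed along an infinite sequence of times. For the Cauchy problem with compactly supported data we need two times, and no sign condition.

All our statements are about uniqueness, and we make no claim of stability under noise.

Section 2 contains the classification and Section 3 its consequences. Section 4 deals with a single level curve. The genericity argument is given in Appendix A.

## 2. Images with the same lift

### 2.1. Smoothed images as entire functions

In this section the dimension $d\ge2$ is arbitrary.

**Definition 1.** An *image* is a nonzero real function $\mathcal I\in L^2(\mathbb R^d)$ such that $\int|\mathcal I(y)|e^{\alpha|y|^2}dy<\infty$ for every $\alpha>0$. Two smoothed images $f,g$ are *aligned* if $\nabla f$ and $\nabla g$ are linearly dependent on a set of positive measure.

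In the plane, the two gradients are dependent at $x$ exactly when $S_f$ and $S_g$ meet above $x$.

**Theorem 2.** *Let $\mathcal I,\mathcal J$ be images and $\sigma,\tau>0$. Then $f=\mathcal I*G_\sigma$ and $g=\mathcal J*G_\tau$ are aligned if and only if one of the following holds:*

*(i) $\mathcal I$ and $\mathcal J$ are radial about the same point;*

*(ii) $\sigma^2/\tau^2=m/n$ for coprime positive integers $m,n$, and $g^n=cf^m$ for a real $c\neq0$.*

*In particular, if $f$ and $g$ are aligned, $\sigma=\tau$ and $\mathcal I$ is not radial, then $\mathcal J=c\,\mathcal I$.*

For $z,z'\in\mathbb C^d$ we write $z\cdot z'=\sum z_jz_j'$ and $q(z)=z\cdot z$, while $|z|$ is the Hermitian norm. The function $f$ extends to $\mathbb C^d$ as
$$f(z)=e^{-q(z)/2\sigma^2}F(z),\qquad F(z)=\int e^{z\cdot y/\sigma^2}\,G_\sigma(y)\mathcal I(y)\,dy. \tag{2.1}$$
We write $g=e^{-q/2\tau^2}\tilde F$ in the same way.

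Let $\mathcal A$ be the algebra of entire functions $H$ with $\log|H(z)|\le o(|z|^2)$. It is stable under differentiation and restriction to lines. The decay assumption gives $F,\tilde F\in\mathcal A$. If $\mathcal I$ has compact support, then $F$ is of *exponential type*, that is, $|F(z)|\le Ce^{R|z|}$ for some $C,R>0$.

**Lemma 3.** *If a function $H\in\mathcal A$ of one variable is $O(e^{-\delta|t|^2})$ along a ray from the origin, with $\delta>0$, then $H\equiv0$.*

*Proof.* Write $H(t)H(it)H(-t)H(-it)=P(t^4)$. The function $P$ is entire, satisfies $\log|P(w)|\le o(|w|^{1/2})$, and tends to zero along a ray. By the Phragmén–Lindelöf principle it is bounded, hence zero. ∎

### 2.2. A common factor

The next lemma is a case of Stein's theory of dependent holomorphic maps [15]. We include a proof.

**Lemma 4.** *Let $f,g$ be entire on $\mathbb C^d$, with $f$ nonconstant and $df\wedge dg=0$. Then $f=A\circ h$ and $g=B\circ h$, where $h$ is entire on $\mathbb C^d$ and $A,B$ are entire on $\mathbb C$.*

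*Proof.* Put $\Phi=(f,g)$ and fix $p\in\mathbb C^d$. Choose affine coordinates $(z',t)$ centred at $p$ such that $f(0,t)-f(p)$ vanishes to a finite order $k$ at $t=0$. For small $\varepsilon$ and $(z',c)$ near $(0,f(p))$, the equation $f(z',t)=c$ has $k$ roots $t_j$ in $|t|<\varepsilon$. The product $\prod_j(y-g(z',t_j))$ is holomorphic in $(z',c,y)$.

Where the roots are simple, $z'\mapsto(z',t_j)$ parametrizes a regular piece of a level set of $f$, on which $g$ is constant. So the product does not depend on $z'$. Hence $\Phi$ maps a neighbourhood of $p$ into $\Phi(\{0\}\times\{|t|<\varepsilon\})$. The images of small neighbourhoods of $p$ therefore define an irreducible germ of curve $\tilde\Phi(p)$ at $\Phi(p)$.

The irreducible germs of curves in $\mathbb C^2$, with their injective parametrizations as charts, form a Hausdorff complex manifold of dimension one. This is Weierstrass's construction of analytic configurations [16]. If $\gamma$ is an injective parametrization of $\tilde\Phi(p)$, then $\Phi=\gamma\circ\varphi$ near $p$. Here $\varphi$ is continuous, and holomorphic off $\{f=f(p)\}$, hence holomorphic. Since $\varphi$ is open, it is the expression of $\tilde\Phi$ in this chart.

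Thus $\tilde\Phi$ is a nonconstant holomorphic map into a connected Riemann surface, and $f,g$ are pull-backs of holomorphic functions on that surface. The surface is not compact, so its universal cover is the disc or the plane. Lift $\tilde\Phi$ to a map $h$ into the cover. Liouville's theorem excludes the disc. ∎

Now let $f,g$ be aligned smoothed images. They are nonconstant, and $df\wedge dg=0$ on $\mathbb C^d$ by analyticity. Take $A,B,h$ from Lemma 4 and consider the meromorphic function
$$M=\frac{B'/B}{A'/A}.$$
We use two classical facts about a nonconstant entire function $A$ on $\mathbb C$.

- (Pólya [14]) If $A\circ p$ has finite order for some transcendental entire $p$, then $A$ has order zero.
- (Wiman, see [3, Ch. 3]) If $A$ has order less than $1/2$, then $\min_{|w|=R_j}|A(w)|\to\infty$ for some radii $R_j\to\infty$.

**Lemma 5.** *If $M$ is not constant, then $h$ is a polynomial of degree $1$ or $2$.*

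*Proof.* After a real translation, $f(0)g(0)\ne0$. Fix a real unit vector $e$, and denote by a subscript $e$ the restriction to the line $t\mapsto te$. The function $f_e$ is nonzero at $0$ and tends to $0$ as $t\to+\infty$. So $f_e$, $h_e$ and $M\circ h_e$ are nonconstant. By (2.1),
$$M\circ h_e=\frac{g_e'/g_e}{f_e'/f_e}=\frac{H_1}{H_2},\qquad H_1=\Big(\tilde F_e'-\frac{t\tilde F_e}{\tau^2}\Big)F_e,\quad H_2=\Big(F_e'-\frac{tF_e}{\sigma^2}\Big)\tilde F_e,$$
where $H_1,H_2\in\mathcal A$ and $H_2\not\equiv0$.

Suppose that $h_e$ is transcendental. Then $A$ has order zero. Since $A(h_e(t))\to0$ as $t\to+\infty$, the path $h_e(t)$ cannot cross the large circles given by Wiman's theorem, so it is bounded. Its limit set is connected and consists of zeros of $A$, hence it is one point $b$.

This zero has finite order and $f_e$ has Gaussian decay, so $h_e(t)-b=O(e^{-\delta t^2})$ for some $\delta>0$. If $b$ is a pole of $M$, Lemma 3 gives $H_2\equiv0$. Otherwise it gives $H_1\equiv M(b)H_2$. Both are impossible.

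So $h_e$ is a polynomial, of degree $D\ge1$. Put $\eta=e^{2\pi i/D}$. Near infinity $h_e$ is the $D$-th power of a univalent function. Thus for large $|t|$ there is $t'=\eta t+O(1)$ with $h_e(t')=h_e(t)$. From $f_e(t)=f_e(t')$ we get
$$\log|F_e(t)|\le\frac{\operatorname{Re}\big((1-\eta^2)t^2\big)}{2\sigma^2}+o(|t|^2).$$
If $\eta^2\neq1$, this contradicts Lemma 3. Hence $D\le2$.

The homogeneous parts of $h$ of degree at least $3$ therefore vanish at every real $e$, so they vanish identically. ∎

### 2.3. Proof of Theorem 2

Each of (i) and (ii) clearly implies that $f$ and $g$ are aligned. For the converse we distinguish two cases.

**Case 1: $M$ is not constant.** Let $h_D$, with $D\in\{1,2\}$, be the leading homogeneous part of $h$. Choose $b$ with $A(b)\neq0$, and let $h_D(\omega)=0$. The polynomials $z\mapsto t^{-D}(h(tz)-b)$ converge to $h_D$ as $t\to+\infty$. By Hurwitz's theorem they have zeros $\omega_t\to\omega$. Then
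$$|A(b)|\,e^{t^2\operatorname{Re}q(\omega_t)/2\sigma^2}=|F(t\omega_t)|\le e^{o(t^2)},$$
so $\operatorname{Re}q(\omega)\le0$. The same applies to every complex multiple of $\omega$, whence $q(\omega)=0$.

Thus every irreducible factor of $h_D$ divides $q$. Either $h_D$ is a multiple of $q$, or $d=2$ and $h_D$ is a multiple of $(z_1\pm iz_2)^D$.

On $\mathbb R^d$ the vector $\nabla f=A'(h)\nabla h$ is real, and nonzero on a dense set. Therefore
$$\nabla h\wedge\overline{\nabla h}=0\quad\text{on }\mathbb R^d. \tag{2.2}$$
The leading part of this identity excludes $(z_1\pm iz_2)^D$. Hence $h(z)=c_1q(z-x_0)+c_2$, with $c_1\ne0$ and $x_0\in\mathbb C^d$. Now (2.2) reads $(x-x_0)\wedge(x-\bar x_0)=0$ for all real $x$, so $x_0$ is real. Both $f$ and $g$ are radial about $x_0$. Gaussian convolution is injective and commutes with rotations, which gives (i).

**Case 2: $M$ is a constant $\lambda$.** We have $\lambda\neq0$, since $B$ is not constant.

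We claim that $F$ has a zero. Otherwise $F\in\mathcal A$ would be the exponential of an affine function, and $F(i\xi)F(-i\xi)$ would be a nonzero constant. This contradicts the Riemann–Lebesgue lemma.

So $A$ has a zero. Comparing residues there in $B'/B=\lambda A'/A$ shows that $\lambda$ is a positive rational number $m/n$, which we write in lowest terms. Then $g^n=cf^m$, with $c$ real and nonzero. Equivalently,
$$\tilde F^n=c\,e^{(n/\tau^2-m/\sigma^2)q/2}F^m .$$
Lemma 3, on a real line through the origin where $F\tilde F\not\equiv0$, forces $n/\tau^2=m/\sigma^2$. This is (ii). ∎

### 2.4. Sharpness

Case (i) obviously occurs. The next proposition shows that case (ii) occurs for every rational ratio, and that the decay assumption cannot be weakened to a fixed Gaussian rate.

**Proposition 6.** *Let $u=\chi*G_s$, where $\chi$ is the indicator function of a cube. For every integer $m\ge1$ there is a nonnegative, bounded, compactly supported $\mathcal I_m$ with $u^m=\mathcal I_m*G_{s/\sqrt m}$.*

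*Moreover, for all $\alpha,\sigma>0$ there are two nonnegative, non-radial, non-proportional functions, both $O(e^{-\alpha|y|^2})$, whose convolutions with $G_\sigma$ have the same level sets.*

*Proof.* Put $\nu=G_s\chi$. By (2.1),
$$u^m(x)=m^d e^{-m|x|^2/2s^2}\int e^{m x\cdot y/s^2}\,\nu^{*m}(my)\,dy,$$
where $\nu^{*m}$ is the convolution power. This has the form (2.1) at scale $s/\sqrt m$.

Now take $m>2\alpha\sigma^2$ and $s^2=(m+1)\sigma^2$. Then $u^{m+1}=\mathcal I_{m+1}*G_\sigma$ and $u^m=(\mathcal I_m*G_{\sigma/\sqrt m})*G_\sigma$. Since $u$ is positive and not radial, $\mathcal I_{m+1}$ and $\mathcal I_m*G_{\sigma/\sqrt m}$ have the required properties. ∎

## 3. Consequences of the classification

### 3.1. Pixel images

Let $E$ be the span of the indicator functions of $N$ distinct squares of a planar grid. Fix $\sigma>0$ and a nonempty open set $U\subset\mathbb R^2$.

**Corollary 7.** *Let $\mathcal I\in E\setminus\{0\}$ and $f=\mathcal I*G_\sigma$. For almost every $(x_1,\dots,x_{N-1})\in U^{N-1}$, the solutions $\mathcal J\in E$ of the linear system*
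$$\det\big(\nabla f(x_j),\nabla(\mathcal J*G_\sigma)(x_j)\big)=0,\qquad j=1,\dots,N-1,$$
*are exactly the multiples of $\mathcal I$. Fewer points never suffice.*

*Proof.* The convex hull of the support of $\mathcal I$ is a polygon, so $\mathcal I$ is not radial. Each $x\in U$ defines a linear form on $E$ as above. By Theorem 2 the common kernel of these forms is $\mathbb R\mathcal I$. Hence some $N-1$ of them are independent, and by analyticity almost every choice is. The last assertion follows by counting dimensions. ∎

### 3.2. The hypoelliptic evolution

Several weights on $S_f$ are possible, as noted in [4]. The next statement does not require knowing which one is used.

**Corollary 8.** *Let $f=\mathcal I*G_\sigma$ and $g=\mathcal J*G_\sigma$ be smoothed planar images, with $\mathcal I$ not radial. Let $\mu_f,\mu_g$ be finite signed measures carried by $S_f,S_g$. Assume that $\mu_f\neq0$ and that the projection of $|\mu_f|$ to $\mathbb R^2$ is absolutely continuous. If $e^{T\Delta_H}\mu_f=e^{T\Delta_H}\mu_g$ on $U\times P^1$ for one $T>0$ and one nonempty open set $U$, then $\mathcal J=c\,\mathcal I$.*

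*Proof.* Put $\mu=\mu_f-\mu_g$ and $\phi=e^{T\Delta_H}\mu$. As in [4], we take the Fourier transform in $x$:
$$\hat\phi(\xi,\cdot)=e^{-TL_\xi}\hat\mu(\xi,\cdot),\qquad L_\xi=-\partial_\theta^2+W^2,\qquad W=\xi\cdot(\cos\theta,\sin\theta).$$
The $\pi$-periodic function $b=WW'/|\xi|$ satisfies $|b|\le|W|$ and $b'=|\xi|-2W^2/|\xi|$. Integration by parts gives $\int b'|u|^2\le\langle L_\xi u,u\rangle$. Hence $L_\xi\ge|\xi|/3$ for $|\xi|\ge1$.

The kernel of $e^{-TL_\xi/2}$ is dominated by the heat kernel of $P^1$, so $\|\hat\phi(\xi,\cdot)\|_{L^2}\le Ce^{-T|\xi|/6}$. Thus $x\mapsto\phi(x,\cdot)\in L^2(P^1)$ is real analytic, and $\phi\equiv0$.

Each measure $\hat\mu(\xi,\cdot)$ then annihilates all eigenfunctions of $L_\xi$, so $\mu=0$. Consequently $\mu_f$ is carried by $S_f\cap S_g$, whose projection must have positive measure. Theorem 2 applies. ∎

### 3.3. One image at two scales

**Theorem 9.** *Let $\mathcal I\in L^2(\mathbb R^d)$, $d\geq2$, be real, nonzero and compactly supported. If $\mathcal I*G_\sigma$ and $\mathcal I*G_\tau$ are aligned for some $\sigma>\tau>0$, then $\mathcal I$ is radial.*

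*Proof.* We must exclude case (ii) of Theorem 2. Suppose it holds. Put $\lambda=\sigma^2/\tau^2>1$, $\nu_\sigma=G_\sigma\mathcal I$ and $\nu_\tau=G_\tau\mathcal I$. Normalize $\mathcal I$ so that $\|\nu_\tau\|_{L^1}=1$, and let its support lie in $|y|\le R$. Evaluating $g^n=cf^m$ at $z=-i\sigma^2\xi$ gives
$$|\hat\nu_\tau(\lambda\xi)|=C\,|\hat\nu_\sigma(\xi)|^\lambda,\qquad \xi\in\mathbb R^d. \tag{3.1}$$
We show that this forces $\hat\nu_\tau$ to decay too fast.

Call a pair $(r,s)$ of positive numbers *good* if $|\hat\nu_\tau(\xi)|\le e^{-s}$ for all $|\xi|\ge r$. Let $(r,s)$ be good, let $|\xi|\ge r+s$, and let $e$ be a real unit vector. The function $t\mapsto e^{iRt}\hat\nu_\tau(\xi+te)$ has modulus at most $1$ in the upper half-plane, and at most $e^{-s}$ on $[-s,s]$. The Poisson inequality gives, for $t>0$,
$$\log|\hat\nu_\tau(\xi+ite)|\le Rt-s\Big(1-\frac{2t}{\pi s}\Big)\le -s+(R+1)t .$$

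We have $\nu_\sigma=Ce^{\kappa|y|^2}\nu_\tau$ with $\kappa>0$. So $\hat\nu_\sigma(\xi)$ is a constant multiple of $\int\hat\nu_\tau(\xi+i\eta)e^{-|\eta|^2/4\kappa}d\eta$. It follows that $|\hat\nu_\sigma(\xi)|\le C'e^{-s}$, with $C'$ independent of $r,s$. By (3.1) there is a fixed $C_1\geq0$ such that
$$(r,s)\text{ good}\ \Longrightarrow\ \big(\lambda(r+s),\ \lambda s-C_1\big)\text{ good},$$
whenever $\lambda s>C_1$.

By the Riemann–Lebesgue lemma there is a good pair $(r_0,s_0)$ with $s_0>C_1/(\lambda-1)$. Its iterates satisfy $s_k\asymp\lambda^k$, $r_k\asymp(k+1)\lambda^k$ and $r_{k+1}\ge\lambda r_k$. Hence, for every real unit vector $e$,
$$\int_{r_0}^\infty\frac{-\log|\hat\nu_\tau(te)|}{t^2}\,dt\ \ge\ \Big(1-\frac1\lambda\Big)\sum_k\frac{s_k}{r_k}=\infty .$$
This integral is finite for a nonzero function of exponential type that is bounded on $\mathbb R$ [3, Ch. 6]. So $\hat\nu_\tau\equiv0$, a contradiction. ∎

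## 4. Determination from one level curve

We return to the plane and to compactly supported images. The surface $S_f$ contains the lifts of the level curves of $f$, which are horizontal for the sub-Riemannian structure of the model. We ask whether a piece of one such curve is enough. By an *arc* we mean any compact connected subset of $\mathbb R^2$ with more than one point.

**Definition 10.** An image is *framed* if it has the form $\mathcal I=\sum_{j}\varphi_j\chi_{Q_j}+\mathcal I'$, where:

- the $Q_j$ are finitely many closed rectangles, with sides parallel to the axes and disjoint nonempty interiors;
- each $\varphi_j\in C^\infty(\mathbb R^2)$ is nonzero at the corners of $Q_j$;
- $\mathcal I'\in L^2$ has compact support in the interior of the convex hull $K$ of $\bigcup Q_j$.

A compactly supported image is *rigid* at scale $\sigma$ if no nonzero entire function of exponential type vanishes on an arc where $\mathcal I*G_\sigma$ is a nonzero constant.

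**Theorem 11.** *Fix $\sigma>0$.*

*(a) Let $\mathcal I$ be rigid, and let $\mathcal I*G_\sigma$ be a nonzero constant on an arc $\gamma$. If $\mathcal J\in L^2$ has compact support and $\mathcal J*G_\sigma$ is constant on $\gamma$, then $\mathcal J$ is a multiple of $\mathcal I$.*

*(b) Every framed image is rigid.*

*(c) For every nonempty bounded open $\mathcal D\subset\mathbb R^2$, the rigid images contain a countable intersection of open dense subsets of $L^2(\mathcal D)$.*

Part (a) is immediate: if $f=a$ and $g=b$ on $\gamma$, then $a\tilde F-bF$ vanishes on $\gamma$, hence everywhere. Part (c) is deduced from (b) in Appendix A. We now prove (b). After a dilation we may assume $\sigma=1$.

### 4.1. The image near the cone $q=0$

Let $\mathcal C=\{z\in\mathbb C^2:|q(z)|\le|z|^2/2\}$. On $\mathcal C$ each of $|z_1|$, $|z_2|$, $|\operatorname{Re}z|$ is at least $|z|/2$. Put $\ell(x)=\max_{y\in K}x\cdot y$. Using corners to control a Fourier–Laplace transform in this region is an idea from the work of Brown, Schreiber and Taylor on the Pompeiu problem [5].

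**Lemma 12.** *For a framed image there are a finite set $V\subset K$, containing the vertices of $K$, and numbers $b_v\ne0$, such that*
$$z_1z_2F(z)=\sum_{v\in V}b_ve^{v\cdot z}+O\big(|z|^{-1}e^{\ell(\operatorname{Re}z)}\big)\qquad(z\in\mathcal C,\ |z|\to\infty). \tag{4.1}$$

*Proof.* On each $Q_j$, integrate by parts once in each variable. This gives the terms $\pm G_1(v)\varphi_j(v)e^{v\cdot z}$ at the corners, and integrals over the sides and over $Q_j$. One more integration by parts bounds these integrals by the error term. The contribution of $\mathcal I'$ is exponentially smaller.

Collect the corner terms and discard those that cancel. A vertex of $K$ lies in only one rectangle, since otherwise it would be interior to a segment of $K$. So its term does not cancel. ∎

For $x\in\mathbb R^2$, let $\operatorname{gap}(x)\geq0$ be the difference between the largest and the second largest of the numbers $v\cdot x$, $v\in V$, counted with repetition.

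Fix a sufficiently large $L$. Suppose that $\operatorname{gap}(\operatorname{Re}p)\ge L$, that $|p|$ is large, and that the unit ball about $p$ lies in $\mathcal C$. On this ball, one term of (4.1) is at least twice the rest in modulus. Cauchy's estimate then gives, with a fixed $C_0$,
$$|\nabla F(p)|\le C_0|F(p)|. \tag{4.2}$$

### 4.2. Framed images are rigid

Suppose that $H\not\equiv0$ has exponential type and vanishes on an arc of $\{f=a\}$, with $a\neq0$. Only finitely many irreducible components of the complex curve $\{f=a\}$ meet the arc. One of them, $\Gamma$, contains infinitely many of its points, so $H=0$ on $\Gamma$.

We will show that $\Gamma$ winds around the zeros of $F$ like a helicoid, with too many sheets to lie in the zero set of $H$. We use two standard facts [8].

- A proper holomorphic map from a nonempty analytic curve to a connected open subset of $\mathbb C$ is onto.
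- A path in $\{f=a\}$ that starts on $\Gamma$, and along which $df\neq0$, stays on $\Gamma$.

Call a sequence $p_k\in\Gamma$ *admissible* if $r_k=|p_k|\to\infty$ and $q(p_k)=O(r_k)$.

**STEP 1: An admissible sequence exists.**

Let $|F(z)|\le Ce^{R|z|}$. If there were no admissible sequence, then $|q(z)|>4R|z|$ on $\Gamma$ outside a ball. So $q:\Gamma\to\mathbb C$ would be proper, hence onto. For large real $t$, a point $z\in\Gamma$ with $q(z)=t$ would satisfy $|z|\le t/4R$. Then $|a|e^{t/2}=|F(z)|\le Ce^{t/4}$, which is absurd.

**STEP 2: It can be chosen with $\operatorname{gap}(\operatorname{Re}p_k)\le L$.**

Let $J(z_1,z_2)=(-z_2,z_1)$. If the gap at $p_k$ exceeds $L$, follow the solution of
$$\dot z=J\,(z-\nabla F/F),\qquad z(0)=p_k .$$
Since $\nabla f=-f\,(z-\nabla F/F)$, this flow preserves $f$.

The rotations $e^{tJ}$ preserve $q$ and the norm. For large $k$, all points within a fixed distance of their orbit through $p_k$ thus lie in $\mathcal C$. By (4.2) and variation of constants,
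$$|z(t)-e^{tJ}p_k|\le C_0t$$
as long as $t\le\pi$ and the gap remains at least $L$. During that time $df\neq0$, so $z(t)\in\Gamma$.

Suppose that the gap stays above $L$ on $[0,\pi]$. Then one and the same $v\in V$ maximizes the scalar product with $x=\operatorname{Re}p_k$ and with $\operatorname{Re}z(\pi)=-x+O(1)$. Hence $(v-v')\cdot x=O(1)$ for all $v'\in V$. This is impossible for large $k$, because $V$ is not collinear and $|x|\ge r_k/2$. We replace $p_k$ by the first point of the trajectory where the gap equals $L$. The new sequence is admissible.

**STEP 3: The equation of the level set near $p_k$.**

Define
$$\Phi_k(\zeta)=p_{k,1}p_{k,2}\,e^{-\ell(\operatorname{Re}p_k)-q(\zeta)/2}F(p_k+\zeta),$$
$$c_k=\frac{\log(a\,p_{k,1}p_{k,2})-\ell(\operatorname{Re}p_k)+q(p_k)/2}{r_k},$$
using the principal logarithm. The sequence $c_k$ is bounded. Pass to a subsequence along which $c_k$ converges, $p_k/r_k\to\omega$, and $e^{v\cdot p_k-\ell(\operatorname{Re}p_k)}\to\lambda_v$ for each $v\in V$. By (4.1), locally uniformly,
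$$\Phi_k(\zeta)\to e^{-q(\zeta)/2}\sum_v b_v\lambda_ve^{v\cdot\zeta}.$$

By Step 2, at least two of the $\lambda_v$ are nonzero. The corresponding points $v$ lie on the line $v\cdot e=\ell(e)$, where $e=\operatorname{Re}\omega/|\operatorname{Re}\omega|$. We use the coordinates
$$s=Je\cdot\zeta,\qquad w=c_k+p_k\cdot\zeta/r_k .$$
Since $\omega\cdot e\neq0$, they converge to a system of affine coordinates. In them the equation $f(p_k+\zeta)=a$ becomes
$$\Phi_k(s,w)=e^{r_kw}. \tag{4.3}$$
Moreover $\Phi_k(s,w)\to Y(s,w)E_0(s)$ locally uniformly, where $Y$ has no zeros and
$$E_0(s)=\sum_v b_v\lambda_ve^{(v\cdot Je)s}.$$

This sum has at least two distinct frequencies, so it has a zero by Hadamard's theorem. Fix a circle $|s|=\rho$ enclosing $m\ge1$ zeros of $E_0$, counted with multiplicity, and a closed annulus $\mathcal N$ around this circle on which $E_0\neq0$.

**STEP 4: The curve $\Gamma$ has many sheets over $\mathcal N$.**

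Fix $W>1+\sup|c_k|$. We claim that for large $k$ the curve $\Gamma$ contains a point $(\rho e^{i\theta_k},w_k)$ with $0\le\theta_k<2\pi$ and $|w_k|<W$. Otherwise $w$ would map the curve $\Gamma\cap\{|s|<\rho,\ |w|<W\}$, which contains $p_k$, properly onto the disc $|w|<W$. But (4.3) has no solution there with $w=1$, because the $\Phi_k$ are uniformly bounded.

Now fix an integer $N\ge1$ and put $W'=W+2\pi mN+1$. For large $k$, the function $\Phi_k$ has no zeros on $\mathcal N\times\{|w|\le W'\}$, and it winds $m$ times along $|s|=\rho$. Write $s=\rho e^{i\theta}$, with $\theta$ in the strip covering $\mathcal N$. Let $\mathcal L_k(\theta,w)$ be the logarithm of $\Phi_k$ with $\mathcal L_k(\theta_k,w_k)=r_kw_k$. Then
$$\mathcal L_k(\theta+2\pi,w)=\mathcal L_k(\theta,w)+2\pi im. \tag{4.4}$$
With constants that may depend on $N$ but not on $k$, we also have
$$\mathcal L_k=r_kw_k+im\theta+O(1),\qquad \partial_w\mathcal L_k=O(1).$$

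For large $k$ and $|\operatorname{Re}\theta|\le2\pi(Nr_k+2)$, the map $w\mapsto\mathcal L_k(\theta,w)/r_k$ is therefore a contraction of the disc $|w|\le W'$ into its interior. Its fixed point $w(\theta)$ depends continuously on $\theta$, and $w(\theta_k)=w_k$.

The points $(\rho e^{i\theta},w(\theta))$ solve (4.3). At these points $df\ne0$, because $\partial_w\mathcal L_k\neq r_k$. So they all lie on $\Gamma$. By (4.4), the values $w(\theta+2\pi j)$ are distinct for distinct integers $j$. Hence, for every $s\in\mathcal N$, the function $H(s,\cdot)$ has at least $Nr_k$ zeros in $|w|\le W'$.

**STEP 5: Conclusion.**

Let $D(t)=\{|s-\rho|\le t,\ |w|\le t\}$, and fix $z^*\in\mathbb C^2$ with $H(z^*)\neq0$. We can choose $\varepsilon\in(0,1)$, $\Lambda\ge1$ and $C_1>0$, all independent of $N$ and $k$, such that for large $k$:

- the disc $|s-\rho|\le\varepsilon$ lies in $\mathcal N$;
- the point $z^*$ lies in $D(\Lambda r_k)$;
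- $|H|\le e^{C_1r_k}$ on $D(3\Lambda r_k)$.

Divide $H(s,\cdot)$ by the linear factors given by Step 4, and apply the maximum principle on $|w|\le r_k$. This gives
$$\log\max_{D(\varepsilon)}|H|\le C_1r_k+Nr_k\log\frac{1+W'}{r_k-W'}=-(N+o(1))\,r_k\log r_k .$$

By the three circles theorem, $\log\max_{D(t)}|H|$ is convex in $\log t$. We interpolate at $t=\Lambda r_k$ between $\varepsilon$ and $3\Lambda r_k$. The weight of the smaller radius is $\log3/\log(3\Lambda r_k/\varepsilon)$, which exceeds $1/\log r_k$ for large $k$. Therefore
$$\log|H(z^*)|\le(C_1-N+o(1))\,r_k .$$
For $N>C_1$ the right-hand side tends to $-\infty$. This contradiction proves Theorem 11(b). ∎

**Remark 13.** Being non-radial does not imply rigidity. Let $\sigma=1$ and $\psi\in C_c^\infty$. Adding $(\Delta-1)\psi$ to $G_1\mathcal I$ changes $F$ by a multiple of $q-1$, so it leaves $f$ unchanged on the unit circle. Starting from a nonnegative radial image, we obtain non-radial images that are not rigid.

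The level $0$ must also be excluded, since convolving $G_1\mathcal I$ with $\psi$ keeps all zeros of $f$. We do not know whether, for every non-radial compactly supported image, the conclusion of Theorem 11(a) holds at almost every level.

## Appendix A. Genericity of rigid images

We prove Theorem 11(c). For an integer $N\ge1$, let $Z_N$ be the set of $\mathcal I\in L^2(\mathcal D)$ for which there exist a number $a$, an arc $\gamma$ and an entire function $H$ such that:

1. $|a|\ge1/N$, and $\gamma\subset\{|x|\le N\}$ has diameter at least $1/N$;
2. $|H(z)|\le Ne^{N|z|}$ on $\mathbb C^2$, and $\max_{|z|\le1}|H|=1$;
3. $\mathcal I*G_\sigma=a$ and $H=0$ on $\gamma$.

Every non-rigid image in $L^2(\mathcal D)$ belongs to some $Z_N$.

Each $Z_N$ is closed. Indeed, let $\mathcal I_k\in Z_N$ converge to $\mathcal I$, with data $a_k,\gamma_k,H_k$. The smoothed images converge uniformly, so the $a_k$ are bounded. Along a subsequence, $a_k$ converges, $\gamma_k$ converges in the Hausdorff distance to a compact connected set, and $H_k$ converges locally uniformly by Montel's theorem. Conditions 1–3 pass to the limit.

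The nonzero pixel images supported in $\mathcal D$, over all grids parallel to the axes, are dense in $L^2(\mathcal D)$. They are framed, so by Theorem 11(b) none of them lies in $Z_N$. The complement of $Z_N\cup\{0\}$ is therefore open and dense, and the intersection of these complements consists of rigid images. ∎
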